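\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{dfn}{Definition}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{theo}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}[dfn]{Remark}

\title{A short solution of Vertexnim on undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In {\sc Undirected vertexnim}, a token travels on a connected graph $G=(V,E)$ with positive integer weights on its vertices and optional loops. A move lowers the weight under the token and slides the token along an edge. An emptied vertex disappears, and its neighbors become a clique with loops. Duch\^ene and Renault showed that the winner can be found in $O(|V||E|)$ time. We give a simpler proof. Apart from a parity endgame, it consists of one strategy: remove a single unit and move into a set of vertices that is fixed before play starts. The proof lowers the bound to $O(|V|+|E|)$, a comparison of two weights counting as one step. On connected graphs with at least two vertices, it gives the same bound for the mis\`ere version, and for Stockman's {\sc Vertex NimG} (remove then move, normal play).
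\end{abstract}

\section{Background and definitions}

Only the first notions of combinatorial game theory are needed, for which we refer to \cite{Win}. A position is $\N$ if the player about to move can force a win, and $\PP$ otherwise. A move is {\it winning} if it leads to a $\PP$ position. Graphs are finite and undirected, and may have loops. \\

The game of Nim, solved by Bouton \cite{Nim}, has been transported to graphs in several ways. Fukuyama \cite{fuku} placed the heaps on the edges. Stockman \cite{Sto} placed them on the vertices, in a game called {\sc Vertex NimG}, whose difficulty depends on the order of the two actions that make up a turn.
\begin{itemize}
\item Under the {\it move then remove} convention, Burke and George \cite{BG} proved the game PSPACE-hard on graphs with a loop at every vertex.
\item Under the {\it remove then move} convention, Duch\^ene and Renault \cite{DR} gave an $O(|V||E|)$ algorithm for normal play, while Renault and Schmidt \cite{RS} proved mis\`ere play PSPACE-hard.
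\end{itemize}

The main subject of \cite{DR} is the following variant, in which play goes on until no weight is left.

\begin{dfn}
{\sc Undirected vertexnim}. A position $(G,w,u)$ consists of a connected graph $G=(V,E)$, a weight function $w:V\rightarrow\mathbb{N}_{>0}$, and a vertex $u$ carrying a token. A move lowers $w(u)$ to a smaller non-negative integer and puts the token on a neighbor of $u$, which may be $u$ itself if $u$ has a loop and keeps a positive weight. If the new weight is $0$, then $u$ is deleted, and its other neighbors are made pairwise adjacent and each receive a loop. The player who deletes the last vertex wins; this final move needs no destination.
\end{dfn}

Deletions keep the graph connected, so a move exists as long as a vertex remains. The game is finite because the total weight decreases. \\

The main theorem of \cite{DR} (Theorem 10; our numbering is that of the arXiv version) states that the outcome of any position can be computed in $O(|V||E|)$ time. Its proof, the only earlier one we know of, has two preliminary cases and four main cases. The last case labels a subgraph by repeatedly peeling off the local minima of the weight, and then follows the changes of this labeling under each kind of move.

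The proof given here never relabels anything. We compute one set $K$ from the initial weights, and the winner maintains one invariant: {\it the token is in $K$, and no vertex played so far weighs less than the vertex under the token}. Checking this takes a single comparison with two outcomes. The rest of the analysis is one short induction, in which a loop and a neighbor of weight $1$ are treated by the same argument.

Several ingredients are not new. The facts in Proposition \ref{prop:end} are those of the preliminary cases and cases (1)--(3) in \cite{DR}. The strategy stealing used there for loops, and the move that removes one unit and goes to a vertex of smaller weight, are reused below. The set $K$ is the kernel of an acyclic digraph, a classical notion. The rule that a vertex is winning exactly when it has a losing neighbor of strictly smaller weight is also known from the contest problem \cite{AGC}, a version of {\sc Vertex NimG} on trees in which each move removes exactly one unit. No result from these sources is assumed in our proofs. \\

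Section 2 proves the theorem, with a linear bound, and derives the result on {\sc Vertex NimG}. It also points out an inaccuracy in the labeling of the arXiv version of \cite{DR}. Section 3 treats mis\`ere play.

\section{Undirected graphs}

In all running times, comparing two weights counts as one step.

\begin{theo}\label{thm:main}
The outcome of any position $(G,w,u)$ of {\sc Undirected vertexnim} can be computed in $O(|V|+|E|)$ time.
\end{theo}

A connected graph with at least one edge has $|V|+|E|=O(|V||E|)$, so this contains the theorem of \cite{DR}. The proof uses the following vocabulary.

\begin{dfn}\label{def:K}
A vertex is {\em light} if its weight is $1$, and {\em heavy} otherwise. A heavy vertex is {\em hot} if it has a loop or a light neighbor. The {\em light component} of a light vertex is the vertex set of its connected component in the subgraph induced by the light vertices.

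The set $K$ is defined by induction on the weight: $y\in K$ if and only if $y$ is heavy, is not hot, and has no neighbor $x\in K$ with $w(x)<w(y)$.
\end{dfn}

We begin with the endgame, where the token is on a light or a hot vertex.

\begin{prop}\label{prop:end}
Let $(G,w,u)$ be a position.
\begin{itemize}
\item[(a)] Suppose that $u$ is light, with light component $C$. If $C=V$, the position is $\N$ exactly when $|C|$ is odd. If $C\neq V$, it is $\N$ exactly when $|C|$ is even.
\item[(b)] If $u$ is hot, the position is $\N$.
\end{itemize}
\end{prop}

\begin{proof}
We use induction on $|V|$, proving (a) before (b).

(a) If $C=V$, the game lasts exactly $|V|$ moves. Otherwise, every move deletes $u$ and goes to another vertex $v$, which receives a loop. If $v$ is heavy, the move loses by (b). A light $v$ is available if and only if $|C|\geq 2$. Its new light component is $C\setminus\{u\}$, because the neighbors of $u$ have been joined, and this is still not the whole vertex set. By (a), such a move wins exactly when $|C|-1$ is odd.

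(b) Let $w_1$ be $w$ with the weight of $u$ set to $1$. If $(G,w_1,u)$ is $\N$, it has a winning move, which deletes $u$. The same move wins from $(G,w,u)$. Suppose instead that $(G,w_1,u)$ is $\PP$. Since $u$ is hot, it has a neighbor $v$, possibly itself, with $w_1(v)=1$. For $w_1$, the vertices $u$ and $v$ have the same light component, so $(G,w_1,v)$ is $\PP$ by (a). Lowering $u$ to $1$ and going to $v$ is then a winning move.
\end{proof}

The remaining positions are decided by $K$.

\begin{prop}\label{prop:K}
If $|V|\geq 2$ and $u$ is heavy, then $(G,w,u)$ is $\PP$ if and only if $u\in K$.
\end{prop}

\begin{proof}
Throughout, $w$ and $K$ refer to the initial position. A vertex is {\it lowered} if its current weight is less than its initial weight. Call a position on $G$ a {\it trap} if, for some $t\geq 2$,
\begin{center}
the token is on a vertex $y\in K$ of current weight $t$, \\
and every lowered vertex has current weight at least $t$.
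\end{center}
In a trap, the light vertices are the initial ones, and hence so are the hot vertices. We show by induction on $t$ that every trap is $\PP$.

Let Alice move from a trap, lowering $y$ to $s<t$ and going to $v$. As $y$ is not hot, $v$ is heavy and $v\neq y$. If $v$ is hot after her move, her opponent Bob wins by Proposition \ref{prop:end}(b). This happens if $s=0$, since $v$ receives a loop, and if $s=1$, since $y$ becomes light. So assume that $s\geq 2$ and that $v$ is not hot. Every lowered vertex now weighs at least $s$. Let $r$ be the current weight of $v$. Bob lowers $v$ to $r-1$ and moves as follows.
\begin{itemize}
\item If $r>s$, he goes back to $y$. Since $r-1\geq s$, this is a trap with parameter $s$.
\item If $r\leq s$, then $r<t$, so $v$ had never been lowered, and $w(v)=r<t\leq w(y)$. Since $y\in K$, we get $v\notin K$. Being heavy and not hot, $v$ therefore has a neighbor $x\in K$ with $w(x)<r$, and Bob goes there. Every lowered vertex other than $v$ weighs at least $s>w(x)$, so $x$ is not lowered, and $v$ weighs $r-1\geq w(x)$. This is a trap with parameter $w(x)$.
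\end{itemize}
In both cases the parameter is less than $t$, so Bob wins by induction.

Now if $u\in K$, the initial position is a trap. If $u\notin K$, then either $u$ is hot and Proposition \ref{prop:end}(b) applies, or $u$ has a neighbor $x\in K$ with $w(x)<w(u)$. In the latter case, removing one unit and going to $x$ produces a trap.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $|V|=1$, the first player wins at once. If $u$ is light, one graph search finds its light component, and Proposition \ref{prop:end}(a) gives the outcome. Otherwise, by Proposition \ref{prop:K}, it is enough to compute $K$. One scan of the edges finds the hot vertices. Orient each edge whose ends have different weights towards the smaller weight, and ignore the other edges. The resulting digraph is acyclic, so a topological sort lets us treat every vertex after its out-neighbors. Its membership in $K$ is then decided by looking at each of them once. All of this takes $O(|V|+|E|)$ time.
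\end{proof}

\begin{rem}
The strict inequality in Definition \ref{def:K} matters. The labeling of \cite[Definition 11]{DR}, in the arXiv version, marks as $\PP$ the vertices with no neighbor of smaller weight, and marks as $\N$ all their remaining neighbors, even those of equal weight. On the loopless path $abcd$ with weights $2,3,4,4$, it marks $a,d$ as $\PP$ and $b,c$ as $\N$. But $K=\{a,c,d\}$, so the player who starts on $c$ loses. The statement of their Theorem 10 is unaffected, as Theorem \ref{thm:main} shows.
\end{rem}

The same strategy solves {\sc Vertex NimG} under the remove then move convention. There the weights are non-negative, no vertex is ever deleted, and a player whose turn starts on a vertex of weight $0$ loses.

\begin{cor}
Let $G$ be connected with $|V|\geq 2$. If $w(u)\geq 1$, the position $(G,w,u)$ of {\sc Vertex NimG} has the same outcome as the position $(G,w+1,u)$ of {\sc Undirected vertexnim}. Hence the outcome of any position of {\sc Vertex NimG} on $G$ can be computed in $O(|V|+|E|)$ time.
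\end{cor}

\begin{proof}
Add $1$ to every weight. The rules of {\sc Vertex NimG} now say that no weight may go below $1$, and that a player who starts on a light vertex loses. A player on a hot vertex wins by lowering it to $1$ and going to a light vertex, possibly along a loop. With this fact in place of Proposition \ref{prop:end}(b), the proof of Proposition \ref{prop:K} applies: the case $s=0$ disappears, and every move into a trap leaves a weight of at least $2$, so it is legal. In both games, a heavy starting vertex is therefore losing exactly when it lies in the set $K$ of $w+1$.
\end{proof}

\section{Mis\`ere version}

Under the mis\`ere convention, the player who deletes the last vertex loses. The next result appears in \cite{DR} with the bound $O(|V||E|)$.

\begin{theo}
For $|V|\geq 2$, a position of {\sc Undirected vertexnim} has different outcomes in normal and mis\`ere play if and only if all its weights equal $1$. Its mis\`ere outcome can be computed in $O(|V|+|E|)$ time.
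\end{theo}

\begin{proof}
When all weights equal $1$, the game lasts $|V|$ moves, so the outcome is reversed. This is the only change in Proposition \ref{prop:end}. Indeed, the case $C\neq V$ of (a) uses only (b) and the case $C\neq V$ on smaller graphs, and (b) uses only that the outcome is the same from all vertices of a light component. The proof of Proposition \ref{prop:K} uses the winning convention only through Proposition \ref{prop:end}(b), since no move considered there ends the game. The algorithm of Theorem \ref{thm:main} thus applies, with the answer reversed when all weights equal $1$.
\end{proof}

\section*{Conclusion}

On an undirected graph with at least two vertices, the outcome of {\sc Vertexnim} is given by the light component of the starting vertex if that vertex is light, and by the set $K$ if it is heavy. Both are computed in linear time, and $K$ never needs updating during play. The argument depends on Bob's right to go back along the edge that Alice has just used. It therefore says nothing about the directed game, for which \cite{DR} asks for a solution on strongly connected digraphs with optional loops.

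\end{document}
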